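# Analytic Interaction Rules That Guarantee Best Response Convergence in Heterogeneous Teams Are Multi-Affine or Two-Team Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a team of $N\ge3$ agents, each of whom chooses a scalar effort in response to a scalar signal of her teammates' efforts. The signals are real-analytic and have positive partial derivatives. We ask which signals make sequential best response dynamics approach the Pure Nash Equilibria (PNE) for all utilities with unique, non-increasing best responses, and for all update orders with bounded waiting times. Generalized quasi-aggregativity is known to be sufficient. We prove that it is also necessary, with the possible exception of one explicit family in which the agents form two teams with additive efforts. We then determine all generalized quasi-aggregative rules: up to changes of scale, each is generated by a multi-affine polynomial or by the logarithm of one. For anonymous rules the characterization has no exception. Every rule outside these families admits a best response cycle of at most ten moves by at most five agents.

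**Index Terms**—Aggregative games, Best response potential, Common-pool resource games, Strategic substitutes, Utility design.

## I. Introduction

A designer of incentives for a decentralized team controls how the work of the other members enters each agent's reward. She rarely knows the agents' skills, costs or attitudes to risk, and she cannot dictate when they revise their choices. It is therefore important to know which designs lead a team to equilibrium regardless of these details [2].

Gupta, Bopardikar and Srivastava [1] obtain such a design for a team that services and reviews tasks. In their Common-Pool Resource (CPR) game, each agent is affected by a weighted sum of her teammates' review rates, and she reviews less when that sum grows. The game is quasi-aggregative, and this yields convergence of sequential best responses. The first question they leave open is whether the results extend to games that are not quasi-aggregative. The question matters when skills depend on the task, because one reviewer may then substitute for another much better than for a third.

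The theory behind their argument has grown through a series of sufficient conditions. For additive signals, equilibria exist even when best responses are discontinuous [3]–[5], and best response dynamics do not cycle [6], [7]. Kukushkin [8] extended this to polylinear interactions. Jensen [9] showed that generalized quasi-aggregative games with monotone best responses have a best response (pseudo-)potential [10]. Non-smooth signals, such as minima and maxima, are treated in [11].

Less is known about necessity. A single aggregate shared by three or more players must be additively separable [12]. A linear network game has a quadratic best response potential exactly when its network can be rescaled to a symmetric one [13]. Both results start from an assumed aggregate or potential. In other models, structure has been derived from a behavioral guarantee alone, notably for cost sharing [14] and weighted congestion games [15]. We are not aware of such a result for nonlinear signals with monotone best responses.

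Our contributions are threefold, and all concern analytic signals with positive partial derivatives. First, we show that existence of a PNE in all finite games with non-increasing best responses requires a reciprocity identity among every three agents (Section III). Second, we prove a converse to Jensen's theorem: outside a family of two-team rules, guaranteed convergence forces generalized quasi-aggregativity (Section IV). Third, we list all generalized quasi-aggregative rules (Section IV). Up to changes of scale they depend on finitely many parameters. They comprise the polylinear rules of [8] and two logarithmic types, one of which describes reviewers with different areas of expertise (Section V). We do not determine exactly which two-team rules guarantee convergence.

The three-player part of our argument is a form of the hexagon condition of web geometry and utility theory [16], [17]. The last step uses the classical reduction of Liouville's equation to a linear differential equation. The expressions $Q_iQ_j-QQ_{ij}$ that appear there are also central to the study of multi-affine equations in [18].

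## II. Background and Problem Formulation

We first describe the object that the designer chooses, and then the guarantee that she seeks.

### A. Problem Description

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge3$. Agent $i$ chooses an effort $x_i$ in an open interval $I_i$. Write $I=\prod_iI_i$, $I_{-i}=\prod_{j\ne i}I_j$ and $\partial_j=\partial/\partial x_j$.

An *interaction rule* is a family $\sigma$ of signals $\sigma_i:I_{-i}\to\mathbb R$. We make the following assumptions throughout.

- **(A1)** Each $\sigma_i$ is real-analytic.
- **(A2)** $\partial_j\sigma_i>0$ on $I_{-i}$ for all $j\ne i$.

Assumption (A2) says that every teammate draws on the pool that agent $i$ uses. In [1], $x_j$ is the review admission rate and $\sigma_i=\sum_{j\ne i}a_jx_j$ with $a_j>0$.

Two rules are *equivalent* if they differ by substitutions $x_i\mapsto\phi_i(x_i)$ and $\sigma_i\mapsto\psi_i(\sigma_i)$, where $\phi_i$ and $\psi_i$ are analytic with positive derivatives. A rule is *additive* if it is equivalent to $\sigma_i=\sum_{j\ne i}x_j$.

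### B. A Monotone Game Formulation

**Definition 1 (*Monotone game*).** In a monotone game on $\sigma$, player $i$ has a compact interval $S_i\subset I_i$ and a utility $\tilde u_i(\sigma_i(x_{-i}),x_i)$ with $\tilde u_i$ continuous. For each $s\in\sigma_i(I_{-i})$, the function $\tilde u_i(s,\cdot)$ has a unique maximizer $b_i(s)\in S_i$, and $b_i$ is non-increasing. A PNE is a profile with $x_i=b_i(\sigma_i(x_{-i}))$ for all $i$.

Each $b_i$ is continuous by Berge's maximum theorem. Conversely, every continuous non-increasing $b_i$ with values in $S_i$ arises from the CPR-type utility $x_i(2b_i(s)-x_i)$. We therefore specify games by their best responses. A *finite monotone game* is defined in the same way, with finite sets $S_i$ and no continuity requirement.

In sequential best response dynamics, one player at a time replaces her effort by her best response. An update order is *admissible* if, for some $T$, every player updates at least once in every $T$ consecutive steps.

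**Definition 2 (*Convergent rule*).** A rule is convergent if, for every monotone game on it, every admissible order and every initial profile, the distance from the current profile to the set of PNE tends to zero.

## III. Existence of PNE

Monotone games on intervals have a PNE by Brouwer's theorem. For finite games, existence already restricts the rule.

**Definition 3 (*Reciprocity*).** A rule is reciprocal if, for all distinct $i,j,k$ and at every point of $I$,
$$\partial_j\sigma_i\;\partial_k\sigma_j\;\partial_i\sigma_k=\partial_k\sigma_i\;\partial_j\sigma_k\;\partial_i\sigma_j. \tag{1}$$

**Theorem 1 (*Existence requires reciprocity*).** *Under (A1)–(A2), if $\sigma$ is not reciprocal, then some finite monotone game on $\sigma$ has no PNE.*

*Proof:* The construction is given in Appendix A. □

## IV. Convergence to the Nash Equilibria

We now characterize the convergent rules. Three classes of rules appear in the result.

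**Definition 4 (*Potential of a rule*).** A smooth function $\Phi:I\to\mathbb R$ is a potential of $\sigma$ if, for each $i$,
$$\partial_i\Phi(x)=g_i\big(x_i,\sigma_i(x_{-i})\big), \tag{2}$$
where $g_i(t,s)$ is smooth on $I_i\times\sigma_i(I_{-i})$ and $\partial_sg_i>0$.

Integrating (2) gives $\Phi=F_i(\sigma_i,x_i)+v_i(x_{-i})$, where $F_i$ has a positive cross derivative. This is the smooth form of Jensen's generalized quasi-aggregativity, together with his condition on the shift functions [9], and it is what we mean by that term. Having a potential is preserved under equivalence.

**Definition 5 (*Multi-affine rule*).** Let $0\in I$, let $\kappa\in\{-1,0,1\}$, and let
$$P(x)=\sum_{J\subseteq\mathcal N,\ |J|\ge2}p_J\prod_{j\in J}x_j$$
satisfy $1+\kappa P>0$ on $I$. A rule is multi-affine of type $\kappa$ if, for such a $P$,
$$\sigma_i(x_{-i})=\frac{\partial_iP}{1+\kappa\,P|_{x_i=0}}\qquad\text{for all } i. \tag{3}$$

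**Definition 6 (*Two-team rule*).** Let $\mathcal N=\mathcal A\sqcup\mathcal B$ with $|\mathcal A|,|\mathcal B|\ge2$. Put $X=\sum_{i\in\mathcal A}x_i$ and $Y=\sum_{j\in\mathcal B}x_j$. A two-team rule has the form
$$\sigma_i=X-x_i+G(Y)\quad(i\in\mathcal A),\qquad \sigma_j=Y-x_j+F(X)\quad(j\in\mathcal B), \tag{4}$$
where $F$ and $G$ are analytic with positive derivatives.

**Theorem 2 (*Convergent rules*).** *Let $\sigma$ satisfy (A1)–(A2), and consider the following statements:*

1. *$\sigma$ is convergent;*
2. *$\sigma$ has a potential;*
3. *$\sigma$ is equivalent to a multi-affine rule.*

*Statements 2 and 3 are equivalent, and they imply statement 1. If $\sigma$ is not equivalent to a two-team rule, then all three are equivalent.*

*Moreover, suppose that $\sigma$ is equivalent to neither a multi-affine nor a two-team rule. Then some monotone game on $\sigma$ has a best response cycle of at most ten moves, in which at most five players move and each alternates between two efforts.*

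*Proof:* Sufficiency is shown in Appendix B, and necessity in Appendix C. □

The implication from statement 2 to statement 1 is due in substance to [7], [9]. The main new assertions are that statements 1 and 2 force the form (3).

A rule is *anonymous* if the intervals $I_i$ coincide and $\sigma_i=\bar\sigma(x_{-i})$ for one symmetric function $\bar\sigma$. Let $E_k$ denote the $k$-th elementary symmetric polynomial.

**Corollary 1 (*Anonymous rules*).** *Under (A1)–(A2), an anonymous rule is convergent if and only if, after one common change of the effort scale and one of the signal scale, it is multi-affine with $P=\sum_{k=2}^Np_kE_k$. In those scales,*
$$\bar\sigma=\frac{\sum_{k=2}^{N}p_kE_{k-1}(x_{-i})}{1+\kappa\sum_{k=2}^{N-1}p_kE_k(x_{-i})}.$$

**Corollary 2 (*Three players*).** *Under (A1)–(A2) with $N=3$, the following are equivalent: every finite monotone game on $\sigma$ has a PNE; $\sigma$ is convergent; $\sigma$ is additive.*

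**Proposition 1 (*The three types are distinct*).** *Let $\sigma$ satisfy (A1)–(A2), be non-additive, and be equivalent to a multi-affine rule of type $\kappa$. Then every potential $\Phi$ of $\sigma$ satisfies*
$$\kappa=-\operatorname{sgn}\,\partial_i\partial_j\log(\partial_i\partial_j\Phi)\qquad(i\ne j).$$

*Proof:* These three statements are proved in Appendix D. □

**Remark 1.** The definition of a quasi-aggregative game used in [1] requires a common aggregate $F_i(\sigma_i,x_i)$, with no term $v_i$. If the $F_i$ are smooth and the aggregate has nonzero partial derivatives, then $\partial_j\sigma_i/\partial_k\sigma_i$ does not depend on $i$, and the rule is additive (compare [12] and Lemma 5). Thus the convergence guarantee of [1] does extend beyond that definition. Apart from two-team rules, it extends exactly to (3).

## V. Illustrations

**Example 1 (Task-dependent weights).** Let $\sigma_i=\sum_{j\ne i}w_{ij}x_j$ with $w_{ij}>0$. If (1) holds, there are constants $\mu_i>0$ with $\mu_iw_{ij}=\mu_jw_{ji}$, and $\sum_{i<j}\mu_iw_{ij}x_ix_j$ is a potential. If (1) fails by any amount, some finite monotone game has no PNE.

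**Example 2 (Logarithmic rules).** Let $Q>0$ be affine in each variable, and denote its partial derivatives by subscripts. Suppose that $Q_i>0$ and $Q_iQ_j>QQ_{ij}$ on $I$. Then
$$\sigma_i=Q/Q_i-x_i$$
is independent of $x_i$ and satisfies (A2). The function $\Phi=-\log Q$ is a potential, since $\partial_i\Phi=-1/(x_i+\sigma_i)$. Also $\partial_i\partial_j\log(\partial_i\partial_j\Phi)=2\,\partial_i\partial_j\Phi>0$. By Proposition 1, such a rule is not equivalent to one of type $0$ unless it is additive.

For instance, $Q=E_2$ gives $\bar\sigma=E_2/E_1$ for positive efforts. With $N=4$ and $x=(1,1,2,2)$, we have $\partial_2\sigma_1/\partial_3\sigma_1=12/7$ and $\partial_2\sigma_4/\partial_3\sigma_4=7/3$, so this rule is not additive.

As a second instance, let a task have a Gaussian feature vector with prior precision matrix $A\succ0$. Reviewer $j$ inspects a direction $v_j\neq0$ with precision $x_j>0$. Put $A_{-i}=A+\sum_{j\ne i}x_jv_jv_j^\top$ and $Q=\det(A+\sum_jx_jv_jv_j^\top)$. Then
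$$\sigma_i=\big(v_i^\top A_{-i}^{-1}v_i\big)^{-1},$$
which is the precision with which the teammates have already determined the feature that $i$ inspects. Assumption (A2) holds on every box where the numbers $v_i^\top A_{-i}^{-1}v_j$ are nonzero. Log-determinant potentials are familiar for particular utilities, as in iterative water-filling [19]. Here convergence holds for all non-increasing best responses.

**Example 3 (Reciprocity does not suffice).** Let $N=5$ and $\bar\sigma=E_3/E_1$, with positive efforts. Then
$$\partial_k\sigma_i=\frac{M_{ik}}{E_1(x_{-i})^2},\qquad M_{ik}=(x_a+x_b)(x_b+x_c)(x_c+x_a),$$
where $\{a,b,c\}=\mathcal N\setminus\{i,k\}$. Since $M$ is symmetric, the rule is reciprocal.

If it were convergent, Lemma 4 below would give numbers with $-2/E_1(x_{-i})=\ell_k+\nu_iM_{ik}$ for all $i\ne k$. Take $x=(1,1,2,2,3)$, and subtract the equations for $i=1$ and $i=3$ at $k=2,4,5$. This would place $(1,1,1)$ in the span of $(100,60,36)$ and $(60,32,18)$, which is false. Hence $E_3/E_1$ is not convergent, although $E_2/E_1$ is.

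**Example 4 (Two-team rules).** If $F$ and $G$ are affine, (4) is convergent by Example 1. Now take $\mathcal A=\{1,2\}$, $\mathcal B=\{3,4\}$, $G(Y)=Y$ and $F(X)=e^{2X-10}$. Starting from $(0,0,3,1)$, consider the moves
$$x_1\to1,\quad x_3\to0,\quad x_2\to5,\quad x_4\to0,\quad x_1\to0,\quad x_3\to3,\quad x_2\to0,\quad x_4\to1.$$
Players $1,2,3,4$ move up at the signals $4,\ 2,\ 1,\ 3+e^{-10}$. They move down at the larger signals $5,\ 3,\ 1+e^{-8},\ e^2$. These moves therefore form a best response cycle of a monotone game.

## VI. Conclusions and Future Directions

We studied analytic interaction rules in which every agent's effort raises every other agent's signal. Outside the two-team family, such a rule guarantees convergence for all monotone best responses exactly when it has a potential. All rules with a potential are given by (3), up to changes of scale.

Three questions remain open. The first is whether a two-team rule without a potential can be convergent. The second is whether the class grows if only round-robin orders are required to converge, since our cycles use other periodic orders. The third is to extend the classification to rules in which some agents do not affect each other.

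## Appendix

### A. Proof of Theorem 1 [Existence requires reciprocity]

Suppose (1) fails at $x^0$ for three players, and index them by $\mathbb Z_3$. Give every other player $j$ the strategy set $\{x_j^0\}$. Positive rescalings of the three efforts and signals can prescribe any five of the six partial derivatives, and they preserve the ratio of the two sides of (1). After relabeling, we may therefore assume that the differential of $\sigma_i$ at $x^0$ is
$$L_i(x)=ax_{i+1}+x_{i-1}/a,\qquad a>1.$$

Let $[\cdot]$ denote projection onto $[-1,1]$. For $k\ge1$ and $\delta\ge0$, define
$$b_2(s)=b_3(s)=[-ks],\qquad b_1(s)=[-ks-\delta\operatorname{sgn}s].$$
Both signs $\pm1$ are allowed at $s=0$, so the graphs are closed. We look for solutions of $x_i\in b_i(L_i(x))$ in $[-1,1]^3$.

**Step 1:** *There is no boundary solution when $(k,\delta)$ is near $(1,0)$.*

By compactness it suffices to treat $(k,\delta)=(1,0)$. By symmetry, assume $x_1=1$. Then $x_3=[-a-x_2/a]$, and the argument of the projection is negative.

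If $x_3=-1$, then $x_2=[a-1/a]>0$. Hence $x_1=[1/a-ax_2]<1$, a contradiction. Otherwise $x_3=-a-x_2/a$, so $x_2=[x_2+a^2-1/a]$. This forces $x_2=1$, and then $x_3<-1$, again a contradiction.

**Step 2:** *There is no interior solution when $k>1$ and $\delta>0$.*

An interior solution satisfies $(\mathrm{Id}+kL)x=(-\delta\epsilon,0,0)^\top$ and $\epsilon x_1<0$, for some $\epsilon=\pm1$. The determinant of this system is
$$D=1+k^3a^3+k^3a^{-3}-3k^2,$$
which is positive by the inequality of arithmetic and geometric means. Cramer's rule gives $\epsilon x_1=\delta(k^2-1)/D>0$, a contradiction.

**Step 3:** *We transfer the example to $\sigma$.*

Fix $(k,\delta)$ satisfying both steps. By compactness there is $\eta>0$ such that no $x\in[-1,1]^3$ has all three points $(L_i(x),x_i)$ within distance $\eta$ of the respective graphs.

For small $\varepsilon>0$, the signals $(\sigma_i(x^0+\varepsilon x)-\sigma_i(x^0))/\varepsilon$ are uniformly within $\eta/3$ of $L_i$. Choose one value for $b_1(0)$, and round each $b_i$ down to a finite grid of mesh $\eta/3$. The rounded maps are non-increasing. In the original coordinates they define a finite monotone game without a PNE. □

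### B. Proof of Theorem 2 [Sufficiency]

**Step 1:** *Statement 3 implies statement 2.*

For the rule (3), put $\Phi=P$ if $\kappa=0$, and $\Phi=\kappa^{-1}\log(1+\kappa P)$ otherwise. We have
$$1+\kappa P=(1+\kappa P|_{x_i=0})(1+\kappa x_i\sigma_i).$$
Hence $1+\kappa x_i\sigma_i>0$ on $I$, and (2) holds with $g_i(t,s)=s/(1+\kappa ts)$. This function has $\partial_sg_i>0$.

**Step 2:** *Statement 2 implies statement 1.*

We use the construction of [7], [9]. Given a monotone game, choose a compact interval $K_i\subset\sigma_i(I_{-i})$ whose interior contains $\sigma_i(\prod_{j\ne i}S_j)$. Define
$$\beta_i(t)=\sup\big(\{s\in K_i:b_i(s)>t\}\cup\{\min K_i\}\big).$$
Let $s$ be interior to $K_i$. Since $b_i$ is continuous and non-increasing, $\beta_i(t)>s$ for $t<b_i(s)$, and $\beta_i(t)<s$ for $t>b_i(s)$. Put
$$V(x)=\Phi(x)-\sum_i\int_{\min S_i}^{x_i}g_i(t,\beta_i(t))\,dt.$$
By (2), $V$ is strictly decreasing in $x_i$ below $b_i(\sigma_i(x_{-i}))$ and strictly increasing above it. Thus $-V$ is a best response potential.

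Along the dynamics, $V$ decreases and converges. The decrease caused by an update of player $i$ is a continuous function of the profile, and it is positive unless she stays put. By compactness, the step lengths tend to zero.

After the first $T$ steps, every player was at her best response at some time within the last $T$ steps. Uniform continuity then gives $x_i-b_i(\sigma_i(x_{-i}))\to0$ for every $i$. So every limit point is a PNE. □

### C. Proof of Theorem 2 [Necessity]

The absence of short cycles yields a linear system at each point (Lemmas 1–4). Outside the two-team family, its solution is a gradient (Lemmas 5 and 6). Integrating it gives the normal form (Lemma 7).

We use the following fact several times.

**(F)** *If two analytic functions on an open box have positive partial derivatives and parallel gradients, then each is an analytic function of the other, with positive derivative.*

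It suffices to check that the level sets are connected. Let $x,y$ lie on one level set. For $z$ on the segment between them, the broken line from $\min(x,y)$ through $z$ to $\max(x,y)$ is increasing, where the minimum and maximum are componentwise. It meets the level set in exactly one point, which depends continuously on $z$.

Fix $x^0\in I$, and let $\mathbf e_k$ be the $k$-th unit vector. For $i\ne k$, put
$$f_{ik}(t)=\sigma_i(x^0+t\mathbf e_k)-\sigma_i(x^0).$$
A *relay* at $x^0$ consists of $m\in\{3,4,5\}$ distinct players, indexed by $r\in\mathbb Z_m$, and numbers $t_r$ with $x^0+t_r\mathbf e_r\in I$ such that
$$t_r\big[f_{r,r+1}(t_{r+1})-f_{r,r-1}(t_{r-1})\big]>0\qquad\text{for all }r. \tag{5}$$
A rule is *relay-free* if it has no relay at any point.

**Lemma 1 (*Relays are cycles*).** *If $\sigma$ has a relay of $m$ players, then some monotone game has a best response cycle of $2m$ moves, in which each of these players alternates between two efforts. In particular, convergent rules are relay-free.*

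*Proof:* By (5), there is a continuous non-increasing $b_r$, with values between $x_r^0$ and $x_r^0+t_r$, such that
$$b_r\big(\sigma_r(x^0+t_{r-1}\mathbf e_{r-1})\big)=x_r^0+t_r,\qquad b_r\big(\sigma_r(x^0+t_{r+1}\mathbf e_{r+1})\big)=x_r^0.$$
Give each remaining player $j$ the constant response $x_j^0$.

From $x^0+t_{r-1}\mathbf e_{r-1}$, let player $r$ update and then player $r-1$. The result is $x^0+t_r\mathbf e_r$. Repeating this returns to the start after $2m$ moves, and no profile visited is a PNE. Inserting updates of the remaining players makes the order admissible. □

Below, products of functions denote compositions of germs at $0$. For a cyclic list of players, put $\tau_r=f_{r,r+1}^{-1}f_{r,r-1}$. For small displacements, (5) reads
$$t_r\,[\,t_{r+1}-\tau_r(t_{r-1})\,]>0.$$

**Lemma 2 (*Closing conditions*).** *Let $\sigma$ be relay-free. At every $x^0$, and for every cyclic list of $m$ distinct players, the following hold.*

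1. *For $m\in\{3,5\}$, the germ $H=\tau_{2m-1}\cdots\tau_3\tau_1$ satisfies $H'(0)=1$ and $H''(0)=0$.*
2. *For $m=4$, the germs $H=\tau_3\tau_1$ and $\tilde H=\tau_0\tau_2$ cannot both have first derivative $1$ and nonzero second derivative at $0$.*

*In particular, $\sigma$ is reciprocal.*

*Proof:* For odd $m$, the indices $0,2,\dots,2m-2$ exhaust $\mathbb Z_m$. Suppose $H(t_0)<t_0$ for a small $t_0>0$. Choose $t_2$ slightly above $\tau_1(t_0)$, then $t_4$ slightly above $\tau_3(t_2)$, and so on. By continuity, the last inequality $t_0>\tau_{2m-1}(t_{2m-2})$ also holds, and we obtain a relay.

Reversing the list replaces $H$ by $H^{-1}$, so $H(t_0)>t_0$ is also impossible. Thus $H(t)=t$ for small $t>0$, which proves the first statement. For $m=3$, the equation $H'(0)=1$ is (1).

For $m=4$, suppose both germs have the excluded form. Put $s=-\operatorname{sgn}H''(0)$ and $\tilde s=-\operatorname{sgn}\tilde H''(0)$. Choose a small $t_0$ of sign $\tilde s$ and a small $t_1$ of sign $s$. Then
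$$s\,[t_0-H(t_0)]>0,\qquad \tilde s\,[t_1-\tilde H(t_1)]>0.$$
Set $t_2=\tau_1(t_0)+s\eta$ and $t_3=\tau_2(t_1)+\tilde s\eta$. For small $\eta>0$, these numbers have signs $\tilde s$ and $s$, and all four inequalities (5) hold. This is a contradiction. □

**Lemma 3 (*Symmetric influences*).** *If $\sigma$ is reciprocal, there are positive analytic functions $\mu_i(x_{-i})$, unique up to a common constant factor, such that*
$$M_{ij}:=\mu_i\,\partial_j\sigma_i=\mu_j\,\partial_i\sigma_j\qquad(i\ne j). \tag{6}$$
*Consequently, $M_{ij}$ depends on neither $x_i$ nor $x_j$.*

*Proof:* Put $w_1=1$ and $w_i=\partial_i\sigma_1/\partial_1\sigma_i$ for $i>1$. By (1), $\tilde M_{ij}=w_i\partial_j\sigma_i$ is symmetric. Since $\sigma_i$ does not depend on $x_i$,
$$\alpha_i:=\partial_i\log w_i=\partial_i\log\tilde M_{ij}\qquad\text{for every }j\ne i.$$
Hence $\partial_j\alpha_i=\partial_i\alpha_j$, and $\alpha=\nabla\chi$ for some $\chi$ on the box $I$. Take $\mu_i=e^{-\chi}w_i$.

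For a second solution $\hat\mu$, the ratio $\hat\mu_i/\mu_i$ is the same for all $i$ and is independent of $x_i$. It is therefore constant. □

For $i\ne k$, define
$$\theta_{ik}=\partial_k\log\partial_k\sigma_i=-\partial_k\log\mu_i.$$
The second equality holds because $M_{ik}$ does not depend on $x_k$. The function $\theta_{ik}$ does not depend on $x_i$.

**Lemma 4 (*Second-order condition*).** *If $\sigma$ is relay-free, then at every point of $I$ there are $\ell,\nu\in\mathbb R^N$ with*
$$\theta_{ik}=\ell_k+\nu_iM_{ik}\qquad\text{for all }i\ne k. \tag{7}$$
*Every such $\ell$ satisfies, for distinct $i,j,k$,*
$$\partial_kM_{ij}+\ell_kM_{ij}=\partial_jM_{ik}+\ell_jM_{ik}. \tag{8}$$

*Proof:* For a germ $f$, write $n(f)=f''(0)/f'(0)$. Then $n(fg)=n(f)g'(0)+n(g)$ and $n(f_{ik})=\theta_{ik}$. For distinct $i,k<N$, define
$$\gamma_{ik}=f_{iN}^{-1}f_{ik}f_{Nk}^{-1},\qquad z_{ik}=(A_{ik},B_{ik})=\big(\gamma_{ik}'(0),\,n(\gamma_{ik})\big).$$
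Write $\simeq$ for agreement of germs to second order.

**Step 1:** *We express Lemma 2 in terms of the points $z_{ik}$.*

For the list $(N,i,j)$, we have $H=\gamma_{ji}\gamma_{ij}^{-1}$. Hence $z_{ij}=z_{ji}$, and these points label the edges of the complete graph on $\{1,\dots,N-1\}$.

For the list $(N,i,j,k,l)$, we have
$$H=\gamma_{lk}\gamma_{jk}^{-1}\gamma_{ji}\gamma_{kl}^{-1}\gamma_{kj}\gamma_{ij}^{-1}.$$
For the list $(i,j,k)$, the germ $H$ is conjugate to $\gamma_{ki}^{-1}\gamma_{kj}\gamma_{ij}^{-1}\gamma_{ik}\gamma_{jk}^{-1}\gamma_{ji}$. Together, these give
$$\gamma_{kl}\gamma_{jk}^{-1}\gamma_{ij}\simeq\gamma_{ij}\gamma_{jk}^{-1}\gamma_{kl}$$
whenever $i,j,k$ are distinct and $l\notin\{j,k\}$. Applying $n$ to both sides yields
$$(B_{kl}-B_{jk})(A_{ij}-A_{jk})=(B_{ij}-B_{jk})(A_{kl}-A_{jk}).$$
Thus the three labels along every such walk $i,j,k,l$ are collinear.

For the list $(N,i,j,k)$, we have $H=\gamma_{kj}\gamma_{ij}^{-1}$, and $\tilde H$ is conjugate to $\gamma_{jk}^{-1}\gamma_{ji}$. By the second statement of Lemma 2, $A_{ij}=A_{jk}$ implies $B_{ij}=B_{jk}$.

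**Step 2:** *All labels lie on one line $B=\alpha A+\beta$.*

This is clear if all labels coincide. Otherwise two adjacent edges have different labels, say $z_{12}\ne z_{23}$. By Step 1, the line through them is not vertical. We check that it contains the other labels.

- The walks $1,2,3,v$ and $3,2,1,v$ place every $z_{3v}$ and $z_{1v}$ on the line.
- The label $z_{13}$ differs from $z_{12}$ or from $z_{23}$. For $v>3$, one of the walks $3,1,2,v$ and $1,3,2,v$ therefore places $z_{2v}$ on the line.
- For distinct $v,w>3$, choose $i\in\{1,3\}$ with $z_{i2}\ne z_{2v}$. The walk $i,2,v,w$ places $z_{vw}$ on the line.

**Step 3:** *We solve (7).*

Applying $n$ to $f_{ik}=f_{iN}\gamma_{ik}f_{Nk}$ and using Step 2 gives
$$\theta_{ik}=(\theta_{iN}+\alpha)\frac{M_{ik}}{M_{iN}}+\theta_{Nk}+\beta\frac{M_{Nk}}{\mu_N}.$$
So (7) holds with $\ell_N=-\alpha$, $\nu_N=-\beta/\mu_N$ and, for $i,k<N$,
$$\nu_i=\frac{\theta_{iN}+\alpha}{M_{iN}},\qquad \ell_k=\theta_{Nk}+\beta\frac{M_{Nk}}{\mu_N}.$$

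Finally, by (6) and (7), the left side of (8) equals $\mu_i\partial_j\partial_k\sigma_i-\nu_iM_{ij}M_{ik}$. This is symmetric in $j$ and $k$. □

Call $i$ and $j$ *twins at $x$* if $M_{ik}/M_{jk}$ takes the same value at $x$ for all $k\ne i,j$. Call them *twins* if this holds throughout $I$.

**Lemma 5 (*Twins*).** *Let $\sigma$ be reciprocal. If all pairs are twins, then $\sigma$ is additive. If $\mathcal N=\mathcal A\sqcup\mathcal B$ with $|\mathcal A|,|\mathcal B|\ge2$, and all pairs within each part are twins, then $\sigma$ is equivalent to a two-team rule.*

*Proof:* Let $\mathcal A$ be a set of mutual twins. For $i,j\in\mathcal A$, put
$$\rho_{ij}=M_{ik}/M_{jk}=\partial_i\sigma_k/\partial_j\sigma_k.$$
Since $k\ne i,j$ is arbitrary, $\rho_{ij}$ depends only on $(x_i,x_j)$. Its numerator $M_{ik}$ is independent of $x_i$, and its denominator is independent of $x_j$. Hence $\partial_i\partial_j\log\rho_{ij}=0$. For distinct $i,j,l\in\mathcal A$, symmetry of $M$ gives $\rho_{ij}\rho_{jl}=\rho_{il}$.

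It follows that $\partial_i\log\rho_{ij}$ is a function of $x_i$ alone and does not depend on $j$. Therefore $\rho_{ij}=\phi_i'(x_i)/\phi_j'(x_j)$ for suitable $\phi_i$ with $\phi_i'>0$. In the coordinates $\phi_i(x_i)$, every $\sigma_k$ depends on the efforts in $\mathcal A\setminus\{k\}$ only through their sum. This proves the first assertion.

For the second, make this change in both parts and apply Lemma 3 in the new coordinates. Now $M_{ik}=M_{jk}$ whenever $i,j$ are in the same part. All entries between $\mathcal A$ and $\mathcal B$ therefore coincide. Their common value is independent of every variable, so we may take it to be $1$.

All entries within $\mathcal A$ also coincide, so they are independent of $x_{\mathcal A}$. They equal $\partial_j\sigma_i/\partial_l\sigma_i$ for $i,j\in\mathcal A$ and $l\in\mathcal B$, so they depend on $x_{\mathcal B}$ only through $Y$. Write their value as $1/G'(Y)$. For $i\in\mathcal A$, the gradient of $\sigma_i$ is then parallel to that of $X-x_i+G(Y)$. Apply (F), and argue in the same way for $\mathcal B$. □

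Call a set $\{i,j,k,l\}$ of four players *unbalanced* at $x$ if the products
$$M_{ij}M_{kl},\qquad M_{ik}M_{jl},\qquad M_{il}M_{jk}$$
are not all equal there. Let $\Omega$ be the open set of points at which some set is unbalanced. Then $\Omega$ is empty exactly when all pairs are twins. If $\Omega$ is nonempty, it is dense by (A1).

**Lemma 6 (*Closedness*).** *Let $\sigma$ be relay-free. On $\Omega$, the homogeneous version of (7) has only the zero solution. Hence the solution of (7) is unique and analytic there. It satisfies*
$$\partial_i\ell_k=c_iM_{ik}\qquad(i\ne k), \tag{9}$$
*where $c_i=-\partial_i\nu_i$. If $\sigma$ is not equivalent to a two-team rule, then $c_1=\dots=c_N$ on $\Omega$.*

*Proof:* **Step 1:** *Uniqueness.*

Suppose $\ell_k+\nu_iM_{ik}=0$ for all $i\ne k$. Choose distinct indices with $M_{ik}M_{jl}\ne M_{il}M_{jk}$. The equations $\nu_iM_{ik}=\nu_jM_{jk}$ and $\nu_iM_{il}=\nu_jM_{jl}$ give $\nu_i=\nu_j=0$. Then $\ell=0$, and so $\nu=0$.

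A consistent analytic linear system of full column rank has an analytic solution. Differentiating (7) in $x_i$ gives (9).

**Step 2:** *For all distinct $i,j,k,l$,*
$$(c_i+c_j-c_k-c_l)\,(M_{ik}M_{jl}-M_{il}M_{jk})=0. \tag{10}$$

Fix $i$ and put $\zeta=\nu_i\mu_i$. For $k\ne i$, (7) reads $\ell_k=-\partial_k\log\mu_i-\zeta\,\partial_k\sigma_i$. With (9), this gives
$$(c_k-c_l)M_{kl}=\partial_k\ell_l-\partial_l\ell_k=\partial_l\zeta\,\partial_k\sigma_i-\partial_k\zeta\,\partial_l\sigma_i.$$
Multiply by $M_{ij}=\mu_i\partial_j\sigma_i$ and sum cyclically over $(j,k,l)$. The right side cancels.

Label the four players $1,2,3,4$, and put
$$d_2=M_{14}M_{23}-M_{13}M_{24},\quad d_3=M_{12}M_{34}-M_{14}M_{23},\quad d_4=-d_2-d_3.$$
The identities obtained for $i=1,2,3,4$ are, respectively,
$$d_2c_2+d_3c_3+d_4c_4=0,\qquad d_2c_1+d_3c_4+d_4c_3=0,$$
$$d_2c_4+d_3c_1+d_4c_2=0,\qquad d_2c_3+d_3c_2+d_4c_1=0.$$
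The first two minus the last two give $2d_2(c_1+c_2-c_3-c_4)=0$, which is (10).

**Step 3:** *Unequal $c_i$ force two teams.*

Fix a point of $\Omega$. In an unbalanced set, at least two of the three differences of products are nonzero. By (10), the set splits into two pairs, with equal values of $c$ within each pair. Let $\{1,2,3,4\}$ be unbalanced, with $c_1=c_2$ and $c_3=c_4$.

Every other player $v$ forms an unbalanced set with three of these four. Otherwise $M_{ij}/(M_{iv}M_{jv})$ would be the same for all pairs in $\{1,2,3,4\}$, and that set would be balanced. Hence $c_v\in\{c_1,c_3\}$.

Suppose the $c_i$ are not all equal. Then $c_1\ne c_3$, and these two values partition $\mathcal N$ into parts of size at least two. Take $i,j$ in one part and $l$ in the other. The first factor in (10) is nonzero for every further $k$, so $i$ and $j$ are twins at this point.

The set where the $c_i$ are not all equal is open. It is covered by finitely many relatively closed sets, one for each partition, on which the corresponding twin relations hold. If it is nonempty, one of these sets has an interior point. By (A1), those twin relations hold on all of $I$, and Lemma 5 gives a two-team rule. □

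**Lemma 7 (*Integration*).** *Let $\sigma$ be relay-free, let $\Omega\ne\emptyset$, and suppose $c_1=\dots=c_N=c$ on $\Omega$. Then $\sigma$ is equivalent to a multi-affine rule.*

*Proof:* Subscripts on $Q$ denote partial derivatives.

**Step 1:** *We derive a Liouville equation on an open box $U\subset\Omega$.*

By (9), $\ell=\nabla h$ on $U$, with $\partial_i\partial_jh=cM_{ij}$ for $i\neq j$. For distinct $i,j,k$, the expression $\partial_k(cM_{ij})$ is thus symmetric in $j,k$. By (8), so is $\partial_k(e^hM_{ij})$. Hence $C=ce^{-h}$ satisfies
$$M_{ij}\,\partial_kC=M_{ik}\,\partial_jC.$$
So $\nabla C$, together with a suitable $\nu$, solves the homogeneous version of (7). By Lemma 6, $C$ is constant.

After adding a constant to $h$, we have $C=-2\kappa$ with $\kappa\in\{-1,0,1\}$. With $Q=e^{-h/2}$, the equation for $h$ becomes
$$QQ_{ij}-Q_iQ_j=\kappa M_{ij}\qquad(i\ne j). \tag{11}$$
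Differentiating in $x_i$ gives $\partial_j(Q_{ii}/Q)=0$ for all $j\ne i$. Hence
$$Q_{ii}=v_i(x_i)\,Q \tag{12}$$
for some function $v_i$. Applying (12) one variable at a time shows that $Q$ is a linear combination of products $\prod_iy_i(x_i)$, where $y_i''=v_iy_i$.

**Step 2:** *$Q$ extends analytically to $I$.*

Suppose $\kappa=0$. Then $\ell_k$ depends only on $x_k$, and the right side of (8) does not depend on $x_k$. Freezing $x_{-k}$ gives
$$\ell_k=(\text{const}-\partial_kM_{ij})/M_{ij}.$$
Since $M_{ij}>0$, this extends analytically to $I_k$. So $h$ extends to $I$ as a sum $\sum_kh_k(x_k)$, and $Q$ stays positive.

Suppose $\kappa\ne0$. Take distinct $i,j,k$, freeze $x_{-i}$, and put $W(x_i)=M_{jk}$. The functions $Q,Q_j,Q_k,Q_{jk}$ all solve $y''=v_iy$. By (11), $W$ is a linear combination of products of two solutions, so $W'''=4v_iW'+2v_i'W$. Therefore
$$2WW''-(W')^2-4v_iW^2$$
is constant. Since $W$ is positive and analytic on $I_i$, this formula extends $v_i$ analytically to $I_i$. The solutions $y_i$ then extend to $I_i$, and $Q$ extends to $I$. By (A1), equations (11) and (12) hold throughout $I$.

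**Step 3:** *The extension has no zero.*

Only $\kappa\ne0$ needs attention. Suppose $Z=\{Q=0\}$ is nonempty. On $Z$, (11) gives $Q_iQ_j=-\kappa M_{ij}\ne0$. Thus, for every $k$, the set $Z$ is locally a graph over $x_{-k}$. Consequently, an analytic function on $I$ that is independent of one variable and vanishes on $Z$ is identically zero.

On $Z$, put $r_{ij}=Q_{ij}/(Q_iQ_j)$. By Lemma 4, (8) has a solution $\ell$ at each point of $Z$. Differentiating (11) gives, at such a point,
$$\kappa(\partial_kM_{ij}+\ell_kM_{ij})=Q_iQ_jQ_k\,(r_{ij}-r_{ik}-r_{jk}-\ell_k/Q_k).$$
So (8) says that $2(r_{ij}-r_{ik})=\ell_k/Q_k-\ell_j/Q_j$. The right side does not involve $i$. Hence, for distinct $i,j,k,l$,
$$r_{il}-r_{ik}-r_{jl}+r_{jk}=0\qquad\text{on }Z. \tag{13}$$

The function $\rho=M_{ik}/M_{jk}$ is independent of $x_k$ and equals $Q_i/Q_j$ on $Z$. The vector field $Q_l^{-1}\partial_l-Q_k^{-1}\partial_k$ is tangent to $Z$. Applied to $\log(Q_i/Q_j)$, it gives the left side of (13). Thus $\partial_l\rho=0$ on $Z$. Since $\partial_l\rho$ is independent of $x_k$, it vanishes on $I$.

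Now $\rho-M_{il}/M_{jl}$ is independent of $x_l$ and vanishes on $Z$, so it too vanishes on $I$. All pairs are therefore twins, contradicting $\Omega\ne\emptyset$.

In every case, $h=-2\log Q$ is now analytic on $I$. By (A1), equation (8) holds on $I$ with $\ell=\nabla h$.

**Step 4:** *We obtain the normal form.*

Fix any $x^0\in I$.

*Case $\kappa\ne0$.* Put
$$y_i(t)=\frac{Q(t,x^0_{-i})}{Q(x^0)}>0,\qquad \xi_i=\int_{x_i^0}^{x_i}y_i(t)^{-2}\,dt.$$
The functions $y_i$ and $y_i\xi_i$ form a basis of solutions of $y''=v_iy$. Hence
$$Q=Q(x^0)\,R(\xi)\prod_iy_i,$$
where $R>0$ is affine in each variable. On the coordinate axes $R=1$, so $R=1+\kappa P$ with $P$ as in Definition 5. Put $\Phi=\kappa^{-1}\log R(\xi)$. By (11), $\partial_i\partial_j\Phi=e^hM_{ij}$.

*Case $\kappa=0$.* Put
$$\xi_i=\int_{x_i^0}^{x_i}e^{h_i(t)}\,dt,\qquad m_{ij}=e^{h-h_i-h_j}M_{ij}.$$
The function $m_{ij}$ is independent of $\xi_i$ and $\xi_j$. Equation (8) becomes $\partial m_{ij}/\partial\xi_k=\partial m_{ik}/\partial\xi_j$. The right side is independent of $\xi_k$, so $m_{ij}$ is affine in each variable.

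The same identity shows that the coefficient of $\prod_{k\in J\setminus\{i,j\}}\xi_k$ in $m_{ij}$ is the same for all pairs $\{i,j\}\subseteq J$. Call it $p_J$. Then $\Phi=P(\xi)$ again satisfies $\partial_i\partial_j\Phi=e^hM_{ij}$.

In both cases, $\partial\Phi/\partial\xi_i$ at $\xi_i=0$ is the right side of (3) in the variables $\xi$. Its gradient in $x_{-i}$ is a positive multiple of $(M_{ij})_{j\ne i}$, and hence of $\nabla\sigma_i$. Fact (F) completes the proof. □

*Proof of Theorem 2:* Suppose $\sigma$ is relay-free and not equivalent to a two-team rule. If $\Omega$ is empty, then $\sigma$ is additive by Lemma 5, which is (3) with $P=E_2$ and $\kappa=0$. Otherwise Lemmas 6 and 7 give statement 3. Together with Lemma 1, this proves both the implication from statement 1 and the assertion about short cycles.

It remains to show that statement 2 implies statement 3 for every rule. Let $\Phi$ be a potential. By Appendix B and Lemma 1, $\sigma$ is relay-free. From (2) and (6),
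$$\partial_i\partial_j\Phi=\frac{\partial_sg_i}{\mu_i}\,M_{ij}.$$
By symmetry, $\partial_sg_i/\mu_i$ is one function $e^h$ for all $i$. For $k\ne i$,
$$\partial_kh=\theta_{ik}+\frac{\partial_s^2g_i}{\mu_i\,\partial_sg_i}\,M_{ik}.$$
Thus $\ell=\nabla h$ solves (7). On $\Omega$, equation (9) then gives $c_i=c_k$ for all $i,k$. Statement 3 follows from Lemma 7 if $\Omega\ne\emptyset$, and from Lemma 5 otherwise. □

### D. Proofs of Corollaries 1 and 2 and Proposition 1

*Corollary 1.* Sufficiency follows from Theorem 2. Conversely, let $\sigma$ be anonymous and convergent.

If some pair are twins, then all pairs are twins by symmetry. The ratios $\rho_{ij}$ in Lemma 5 equal $1$ on the diagonal, so one common $\phi$ makes the rule a sum.

Otherwise $\Omega\ne\emptyset$, and $\sigma$ is not equivalent to a two-team rule, so Lemmas 6 and 7 apply. By uniqueness in Lemma 3, a permutation of the players multiplies the family $M$ by a positive constant. This constant is $1$, because the permutation has finite order.

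On $\Omega$, equation (8) determines $\ell$ uniquely, since the difference of two solutions solves the homogeneous version of (7). Hence a permutation changes $h$ by a constant. Evaluating on the diagonal shows that $h$ is symmetric. In Step 4 of Lemma 7, choose $x^0$ on the diagonal, and take equal functions $h_i$ when $\kappa=0$. Then the coordinate changes coincide and $P$ is symmetric. □

*Corollary 2.* Each of the first two properties implies reciprocity, by Theorem 1 and by Lemmas 1 and 2, respectively. For $N=3$ all pairs are twins, so reciprocity implies additivity by Lemma 5. Additive rules are convergent by Theorem 2.

Finally, consider a finite monotone game on a convergent rule. Only finitely many signal values occur in it. Interpolate the best responses at these values to obtain a monotone game on intervals. A trajectory that starts in the finite set of profiles stays there. Since it approaches the closed set of PNE, one of these profiles is a PNE. □

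*Proposition 1.* Since $\sigma$ is not additive, $\Omega$ is dense. As shown at the end of Appendix C, every potential satisfies $\partial_i\partial_j\Phi=e^hM_{ij}$, where $\nabla h$ is the unique solution $\ell$ of (7) on $\Omega$. Therefore
$$\partial_i\partial_j\log(\partial_i\partial_j\Phi)=\partial_i\ell_j\qquad\text{on }\Omega.$$
By continuity, the left side does not depend on the choice of $\Phi$. Its sign is preserved under equivalence.

For the potential constructed in Appendix B,
$$\partial_i\partial_j\Phi=\frac{(1+\kappa P)\,\partial_i\partial_jP-\kappa\,\partial_iP\,\partial_jP}{(1+\kappa P)^2}.$$
The numerator depends on neither $x_i$ nor $x_j$. Hence $\partial_i\partial_j\log(\partial_i\partial_j\Phi)=-2\kappa\,\partial_i\partial_j\Phi$. Since $\partial_i\partial_j\Phi>0$, the claim follows. □
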